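\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bn}[1]{\|#1\|_{\square}}

\title{Locally robust semiparametric estimation without mean-square
nuisance rates, with application to causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper removes the mean-square rate condition from inference with nonlinear
Neyman-orthogonal scores. For nuisance functions defined by joint or sequential
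$M$-estimation, Ren, Su, Liu, McKeague and Zhao proved asymptotic linearity when
the $L^2$ errors of the nuisance estimators are $o_p(n^{-1/4})$. We obtain the
same expansion when the errors are $o(n^{-1/4})$ only in the box norm, which
measures the inner product of the errors of two independent fits. The $L^2$
errors may vanish arbitrarily slowly, and the learners are used as black boxes.
In particular, bounded stable learners with bias $o(n^{-1/4})$ suffice even if
they are inconsistent. The estimator adds a multilevel polynomial correction to
the score and remains valid under the original rate condition. The box-norm
result requires the conditional mean of the score to have smoothness $r>3$, and
no estimator achieves it for any $r<3$. For every $r>2$, we show that the
critical bias exponent is $\max\{1/4,1/(2r-2)\}$. We apply the theory to causal
inference with a binary instrument.
\end{abstract}

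\section{Introduction}\label{intro}

Cross-fitted Neyman-orthogonal scores are the standard route to root-$n$
inference when nuisance functions are fitted by machine learning
(\cite{dml,lr}). Ren et al.\ \cite{ren} recently derived such scores in closed
form for nuisance functions defined by joint or sequential $M$-estimation. Their
Theorems 1--3 establish asymptotic linearity for any learners with $L^2$ error
$o_p(n^{-1/4})$. The same rate appears in the general theory of \cite{vdl}, and
it cannot be improved when nothing is known about a fit except its $L^2$ error
(\cite{bkw,js}). Earlier work goes beyond this rate for scores with a bilinear
remainder (\cite{nr,mcclean}), for H\"older classes (\cite{hoif,zlz}), or under
slower polynomial rates combined with further structure
(\cite{msz,bjnw,cs}).

We ask whether a general nonlinear score and a black-box learner need any $L^2$
rate. Let $\Delta$ and $\Delta'$ be the errors of two fits trained on independent
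samples, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product under the
covariate law. The \emph{box norm} of the error is
\begin{equation}\label{box}
\bn{\Delta}=\big(E\langle\Delta,\Delta'\rangle^2\big)^{1/4}
\ \le\ \big(E\|\Delta\|_2^2\big)^{1/2}.
\end{equation}
The two sides can be far apart. For the noise of the one-nearest-neighbor fit,
the right side does not tend to zero, while the left side is $O(n^{-1/4})$ in
every dimension.

The paper makes two contributions. First, we construct one estimator that has
the asymptotic expansion of \cite{ren}, in all three of their models and for
bounded consistent learners, in each of the following cases
(Theorem~\ref{main}):
\begin{itemize}
\item[]\textbf{Case I}. The errors are $o_p(n^{-1/4})$ in $L^2$, as in
\cite{ren}.
\item[]\textbf{Case II}. The errors are $o(n^{-1/4})$ in the box norm, and the
conditional mean of the score has smoothness $r>3$ in its parameters.
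\end{itemize}
Case II is the new result. It involves no rate in any $L^p$ norm and no
smoothness of the nuisance functions or of the covariate law. After a
preliminary averaging it also covers inconsistent learners
(Corollary~\ref{cor}). The difficulty is that a nonlinear score converts the
noise of a fit into bias. We remove this bias by splitting the score into
polynomial pieces and estimating each piece from its own number of refits.

Second, we show that the exponent $1/4$ and the smoothness threshold $3$ cannot
be lowered by any estimator. More generally, we determine the critical bias
exponent for every smoothness $r>2$ (Theorem~\ref{lower}).

Section~\ref{theory} presents the estimator and its theory, with detailed
comparisons to earlier work. Section~\ref{iv} treats the instrumental variable
problem of \cite{ren}, and Section~\ref{concl} concludes. All proofs are in the
Appendix.

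\section{Locally robust estimation and inference with noisy learners}
\label{theory}

We observe i.i.d.\ copies $W_1,\dots,W_n$ of a random vector $W$ with law $P$.
The covariate $X$ is a sub-vector of $W$ with law $\mu$. The symbol $\PP$
integrates over a new copy of $W$ with all fitted functions held fixed, whereas
$E$ integrates over everything.

The target $\beta_0$ is interior to a compact interval $\cB$. The nuisance
functions $f_0$ and $h_0$ are bounded, and after rescaling they take values in
$\cC=[-1,1]^p$ and $[-1,1]^{p'}$. We consider scores
\begin{equation}\label{score}
\psi^*(\beta,f,h;w)=\psi(\beta,f;w)+h^\top\rho(\beta,f;w),
\end{equation}
which depend on the nuisance functions through their values at $x$.

A \emph{learner} is a measurable rule, possibly randomized, that turns $N$
observations into a fitted function, for each $N$. The fits $\hat f_N$ and
$\hat h_N$ take values in the same cubes as their targets, and different calls
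use independent randomization. A learner is consistent if its $L^2(\mu)$ error
tends to zero in probability.

\begin{assumption}\label{as}
The score satisfies the following conditions.
\begin{itemize}
\item[(a)] (Smoothness) The functions $\psi$ and $\rho$ are twice continuously
differentiable on $\cB\times[-2,2]^p$. Their derivatives of orders $0,1,2$ are
bounded by a function $F(w)\ge1$ for which $E[F(W)^2\mid X]$ is bounded.
\item[(b)] (Orthogonality) There are linear spaces $\mathcal F$ and $\mathcal H$
of bounded functions, containing $f_0$ and $h_0$ respectively together with all
their fits, such that
\[
\PP\{u(X)^\top\partial_f\psi^*(\beta_0,f_0,h_0;W)\}=0,\qquad
\PP\{v(X)^\top\rho(\beta_0,f_0;W)\}=0
\]
for all $u\in\mathcal F$ and $v\in\mathcal H$.
\item[(c)] (Identification) The function
$\Psi(\beta)=\PP\psi^*(\beta,f_0,h_0;W)$ has $\beta_0$ as its only zero in $\cB$,
and $\Psi'(\beta_0)\neq0$.
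\end{itemize}
\end{assumption}

\begin{remark}[Assumption \ref{as}]\label{models}
The three scores of \cite{ren} have the form \eqref{score}.
\begin{itemize}
\item In the fully coupled model with criterion $m$, take
$\psi=\partial_\beta m$ and $\rho=\partial_fm$.
\item In the partially decoupled model with first-stage criterion $m_1$, take
$\rho=\partial_fm_1$.
\item In the sequential model, let $f=(f_1,f_2)$ collect the two stages, and take
$\rho=(\partial_{f_1}m_1,\partial_{f_2}m_2)$ and, in their notation,
$h=(h_1+h_3,h_2)$.
\end{itemize}
Condition (b) is part (i) of their theorems. Condition (a) is their requirement
of thrice differentiable criteria, with the moment bound used in their proof
made explicit. Condition (c) replaces their assumption that the estimator of
$\beta_0$ already converges at rate $o_p(n^{-1/4})$. The formulation also admits
any fixed number of stages, and stages that use different sub-vectors of $X$.
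\end{remark}

Write $(\bar\psi,\bar\rho)(\beta,t;x)=E[(\psi,\rho)(\beta,t;W)\mid X=x]$, and let
$C^r$ be the H\"older space on $[-2,2]^p$. For $r>2$, we call the score
\emph{$r$-smooth} if, for some $s>1$,
\[
\sup_x\|(\bar\psi,\bar\rho)(\beta_0,\cdot\,;x)\|_{C^r}<\infty,\qquad
\max_{j=1,2}\ \sup_{\beta,x}
\|\partial_\beta^j(\bar\psi,\bar\rho)(\beta,\cdot\,;x)\|_{C^s}<\infty .
\]
For $r>3$, both bounds hold if $(\bar\psi,\bar\rho)$ is $C^r$ jointly in
$(\beta,t)$, uniformly in $x$. No regularity in $x$ is involved. For instance,
the partially linear logistic model with a bounded regressor is $r$-smooth for
every $r$.

\subsection{The box norm of a learner}

We describe the learners by
\[
\tau_N=\bn{\hat f_N-f_0},\qquad \tau_N^h=\bn{\hat h_N-h_0},\qquad
b_N=\|E\hat f_N-f_0\|_2 ,
\]
and refer to $b_N$ as the bias and to $\hat f_N-E\hat f_N$ as the noise. The
quantity \eqref{box} is the box norm of \cite{gowers}, applied to the error as a
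function of the training sample and the test point. Its square is the
Hilbert--Schmidt norm of the second-moment operator of the error, whereas the
mean squared error is the trace of that operator. By Lemma~\ref{Lbox},
\[
b_N^2\le\tau_N^2\le b_N^2+\bn{\hat f_N-E\hat f_N}^2 .
\]
The last term is small whenever a single observation has little effect on the
fit in $L^1$.

\begin{proposition}\label{stab}
For a nonrandomized learner, let $\hat f_N^{(i)}$ be the fit obtained after
replacing the $i$th observation by an independent copy. Then
\[
\bn{\hat f_N-E\hat f_N}^4\le 2p\sum_{i=1}^N E\|\hat f_N-\hat f_N^{(i)}\|_1^2 .
\]
\end{proposition}

We call such a learner \emph{stable} if this sum is $O(1/N)$. Its noise then has
box norm $O(N^{-1/4})$, whatever its variance.

\begin{example}[Nearest neighbors]\label{nn}
Suppose that $X$ has a Lebesgue density, and let $\hat f_N(x)$ be the bounded
response of the training point nearest to $x$. Replacing the $i$th observation
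changes the fit only on its old and new Voronoi cells. Let $A_i$ be the old
cell. Then $E\mu(A_i)^2$ is the probability that two new points both fall in
$A_i$.

In that event $X_i$ is one of the two nearest neighbors of each new point among
all $N+2$ points. By Stone's cone lemma (\cite[Chapter 6]{gyorfi}), at most $c$
of the other $N+1$ points have this property, where $c$ depends only on the
dimension. Exchangeability gives $E\mu(A_i)^2\le c^2/\{N(N+1)\}$. The learner is
therefore stable, although it is inconsistent when the response is noisy.
\end{example}

\subsection{A multilevel correction of the score}

Suppose that we wish to evaluate a smooth function $g$ at $f_0(x)$. The value
$g(\hat f(x))$ contains a term that is quadratic in the error of $\hat f$. We
replace it by a quantity $\Lambda_xg$ that behaves, on average over $x$, like the
linearization of $g$ at the unknown point $f_0(x)$. There are three ingredients.

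\emph{Polynomial pieces.} If $g$ has Chebyshev expansion
$\sum_\nu c_\nu\prod_iT_{\nu_i}(t_i/2)$ on $[-2,2]^p$, its de la Vall\'ee Poussin
mean is
\[
V_dg(t)=\sum_\nu c_\nu\prod_{i=1}^p\min\{1,2(1-\nu_i/d)_+\}\,T_{\nu_i}(t_i/2).
\]
Put $d_\ell=2^\ell$, $g_0=V_1g$, and $g_\ell=V_{d_\ell}g-V_{d_{\ell-1}}g$ for
$\ell\ge1$.

\emph{Unbiased evaluation.} For a polynomial $q$ of total degree at most $L$, let
$q^{[L]}(t_1,\dots,t_L)$ be its polar form. This is the unique symmetric function
that is affine in each $t_i\in\mathbb R^p$ and satisfies
$q^{[L]}(t,\dots,t)=q(t)$. Equivalently, it is the $U$-statistic that evaluates
the factors of each monomial of $q$ at distinct arguments $t_i$.

\emph{Refits.} Fix $r>2$ and two independent samples of size $N$. Train $\hat f$
on the first. Let $J\ge0$ be the smallest integer with $d_J^r\ge N^{1/2}\log N$,
and put
\[
L_\ell=2p\,d_\ell^2,\qquad N_\ell=\lfloor N/L_\ell\rfloor,\qquad 0\le\ell\le J .
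\]
Then $N_J\to\infty$ as $N\to\infty$. For each $\ell$, train
$\hat f_{\ell1},\dots,\hat f_{\ell L_\ell}$ on disjoint blocks of size $N_\ell$
from the second sample. Different levels may use the same observations.

Let $(T_ug)(t)=g(t)+\nabla g(t)^\top(u-t)$ be the value at $u$ of the tangent
plane to $g$ at $t$. We define
\begin{equation}\label{Lambda}
\Lambda_xg=\sum_{\ell=0}^J\big(T_{\hat f(x)}g_\ell\big)^{[L_\ell]}
\big(\hat f_{\ell1}(x),\dots,\hat f_{\ell L_\ell}(x)\big).
\end{equation}
The polar form prevents the noise of the refits from creating bias. The tangent
plane cancels, to first order, the bias that they incur by using small blocks.

\begin{proposition}\label{lin}
Let $r>2$, and let $(g_x)$ be a measurable, nonrandom family with
$\|g_x\|_{C^r}\le1$. Then
\[
E\Big[\int\big\{\Lambda_xg_x-g_x(f_0(x))
-\nabla g_x(f_0(x))^\top(\hat f-f_0)(x)\big\}\,d\mu(x)\Big]^2\le CR_N^2,
\]
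where $C$ depends only on $p$ and $r$, and
\begin{equation}\label{RN}
R_N=\tau_N^2+d_J^{-r}
+\sum_{\ell=0}^J\big(d_\ell^{2-r}b_{N_\ell}^2+d_\ell^{1-r}\tau_{N_\ell}^2\big).
\end{equation}
\end{proposition}

The mean squared error of the learner does not appear in \eqref{RN}. The bound
also explains the threshold $r=3$. At level $\ell$ the squared bias is
$o(d_\ell N^{-1/2})$ and the curvature of the piece is $O(d_\ell^{2-r})$, so the
total is governed by $\sum_\ell d_\ell^{3-r}$.

\subsection{Asymptotic linearity}

Algorithm~\ref{alg} applies \eqref{Lambda} to the score. It truncates the
correction at a level estimated from the data, so that the correction is
negligible when the learner is already accurate in $L^2$. The truncation uses
the known function
\[
H(w)=\sup\big\{\|\partial^2_{ff}\psi^*(\beta,t,h;w)\|_{\rm op}:
\beta\in\cB,\ t\in\cC,\ h\in[-1,1]^{p'}\big\}.
\]
We write $[z]_B=\max\{-B,\min(z,B)\}$ and take $n$ even.

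\begin{algorithm}[h]
\caption{Multilevel cross-fitting}\label{alg}
\textbf{Step I: Splitting.} Split the data into halves $S_1,S_2$, with empirical
measures $\PP_{n_1},\PP_{n_2}$. Carry out Steps II and III for $k=1,2$.

\smallskip
\textbf{Step II: Nuisance fits.} From the half other than $S_k$, take three
disjoint parts of size $N=\lfloor n/6\rfloor$. Train $\hat h$ on the first part,
$\hat f$ on the second, and another fit $\tilde f$ of $f_0$ on the third. Train
the refits $\hat f_{\ell i}$ on blocks of the third part.

\smallskip
\textbf{Step III: Corrected equation.} Set
\[
c(\beta;w)=\Lambda_x\psi^*(\beta,\cdot\,,\hat h(x);w)
-\psi^*(\beta,\hat f(x),\hat h(x);w),\qquad
B_k=\PP_{n_k}\{H|\hat f-\tilde f|^2\}.
\]
Let $\hat\beta_k$ minimize $|\hat\Psi_k|$ over $\cB$, where
\[
\hat\Psi_k(\beta)=\PP_{n_k}\psi^*(\beta,\hat f,\hat h;W)
+\big[\PP_{n_k}c(\beta;W)\big]_{B_k}.
\]

\textbf{Step IV: Averaging.} Return $\hat\beta_n=(\hat\beta_1+\hat\beta_2)/2$.
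\end{algorithm}

\begin{theorem}[Asymptotic linearity under a box-norm rate]\label{main}
Let Assumption~\ref{as} hold, let both learners be consistent, and run
Algorithm~\ref{alg} with some $r>2$. Suppose that one of the following
conditions holds.
\begin{itemize}
\item[(I)] For independent fits,
$\|\hat f_N-f_0\|_2\,(\|\hat f_N-f_0\|_2+\|\hat h_N-h_0\|_2)=o_p(N^{-1/2})$.
\item[(II)] The score is $r$-smooth and $\tau_N(\tau_N+\tau^h_N)=o(N^{-1/2})$.
If $r\le3$, then in addition $b_N=O(N^{-a})$ for some $a>1/(2r-2)$.
\end{itemize}
Then
\begin{equation}\label{expansion}
-\sqrt n(\hat\beta_n-\beta_0)\,\Psi'(\beta_0)
=\sqrt n(\PP_n-\PP)\psi^*(\beta_0,f_0,h_0;W)+o_p(1).
\end{equation}
Hence $\sqrt n(\hat\beta_n-\beta_0)\to_dN(0,\sigma^2)$, where
$\sigma^2=\PP\psi^*(\beta_0,f_0,h_0;W)^2/\Psi'(\beta_0)^2$. The usual
cross-fitted plug-in estimator of $\sigma^2$ is consistent.
\end{theorem}

The expansion \eqref{expansion} is that of \cite{ren}, so $\hat\beta_n$ is
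efficient whenever their score is the efficient score. The user need not know
which condition holds. The algorithm makes $O((n\log^2n)^{1/r})$ calls to the
learners, on samples of total size $O(n\log n)$.

Consistency can be dropped as well. Define the \emph{$K_N$-fold average} of a
learner as the mean of its fits on $K_N$ disjoint blocks of size
$\lfloor N/K_N\rfloor$, and put
\[
a^*(r)=\max\Big\{\frac14,\ \frac1{2r-2}\Big\}.
\]

\begin{corollary}[Inconsistent learners]\label{cor}
Let Assumption~\ref{as} hold with an $r$-smooth score. Suppose that the noise of
each learner has box norm $O(N^{-1/4})$, as it does for stable learners. Then
\eqref{expansion} holds for Algorithm~\ref{alg} applied to their $K_N$-fold
averages, under either of the following conditions.
\begin{itemize}
\item[(i)] $r>3$, both biases are $o(N^{-1/4})$, and $K_N\to\infty$ slowly
enough.
\item[(ii)] Both biases are $O(N^{-a})$ with $a>a^*(r)$, and
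$K_N=\lceil\log(N+1)\rceil$.
\end{itemize}
\end{corollary}

\begin{remark}[Comparison with \cite{ren}]
By \eqref{box}, a root mean squared error of $o(N^{-1/4})$ implies the box-norm
rate, and the converse fails. The correction is needed to exploit the
difference. Take $f_0=E[Y\mid X]$ and $\psi^*=f^2/2-\beta+h(y-f)$, so that
$h_0=f_0$. With $\hat h=\hat f$, the uncorrected score has mean
$-\|\hat f-f_0\|_2^2/2$ at $\beta_0$. For averaged nearest neighbors with a noisy
response, in the setting of Corollary~\ref{cor}(ii), the estimator of \cite{ren}
then has bias of order $1/\log n$. With the same learner, $\hat\beta_n$ is
root-$n$ normal.
\end{remark}

\begin{remark}[Comparison with double cross-fitting]
The idea of training undersmoothed nuisance fits on independent samples is taken
from Newey and Robins \cite{nr}. The closest black-box result is that of McClean
et al.\ \cite{mcclean} for the expected conditional covariance. They bound the
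remainder by the product of the biases and by the covariance of a fit at two
independent test points, and they verify the resulting condition for nearest
neighbors. Lemma~\ref{Lbox}(a) is a variant of their calculation. These arguments
rely on a bilinear remainder. A general score also has a remainder that is
nonlinear in $\hat f-f_0$ alone, which independence of $\hat f$ and $\hat h$ does
not affect. Proposition~\ref{lin} removes that term.
\end{remark}

\begin{remark}[Comparison with higher-order corrections]
Orthogonality of order $m$ (\cite{msz,bjnw}) relaxes the rate to
$n^{-1/(2m+2)}$, in models where such scores exist. The order-$m$ estimators of
Chernozhukov and Shi \cite{cs} reach this rate in $L^{m+1}$ when a learned
working space reproduces the regression error. Taylor expansions with unbiased
polynomial terms are developed in \cite{zhou,kl,ck}. For $r$-smooth functionals
they use a pilot with norm error $o(n^{-1/(2r)})$, together with inputs whose
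linear functionals are root-$n$ accurate. Condition (II) assumes no working space
and no pilot rate, and for $r>3$ it allows the inputs a bias of nearly
$n^{-1/4}$, controlled only in $L^2$.

Unbiased estimation of approximating polynomials is a classical device
(\cite{lns}). Telescoping over levels is familiar from multilevel Monte Carlo
(\cite{giles}) and from the simulation of smooth functions of a coin's bias
(\cite{hnp}). The new step in \eqref{Lambda} is to give each piece its own
training size and its own first-order correction.
\end{remark}

\subsection{Sharpness of the conditions}

Consider the following partially decoupled model. The covariate is uniform on
$[0,1]$, $Y\in\{-1,1\}$, $f_0=E[Y\mid X]$, and $\beta_0=E\phi(f_0(X))$ for a known
function $\phi$. The orthogonal score is
\[
\psi^*=\phi(f)-\beta+h(y-f),\qquad h_0=\phi'(f_0),
\]
and it is $r$-smooth when $\phi\in C^r$.

\begin{theorem}[The critical bias exponent]\label{lower}
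Let $r>2$ and $0<a<a^*(r)$. There exist $\phi\in C^r$, learners for $f_0$ and
$h_0$, a class $\mathcal P$ of laws satisfying Assumption~\ref{as}, and $\eta>0$
with the following properties.
\begin{itemize}
\item[(i)] Uniformly over $\mathcal P$, both learners are consistent, have bias
$O(N^{-a})$, and have noise of box norm $o(N^{-1/4})$.
\item[(ii)] With the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta_n}\ \sup_{P\in\mathcal P}
P\big(|\tilde\beta_n-\beta_0(P)|\ge n^{-1/2+\eta}\big)\ge\frac12 .
\]
\end{itemize}
\end{theorem}

For $a>a^*(r)$, property (i) implies condition (II). In this model the bounds in
the proof of Theorem~\ref{main} are then uniform over the class, so $a^*(r)$ is
the critical exponent. For $2<r<3$ we may take $a>1/4$ in Theorem~\ref{lower},
and both errors then have box norm $o(N^{-1/4})$. Thus no estimator can attain
Case II under only the smoothness assumed in \cite{ren}.

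Both exponents have classical counterparts: $1/4$ for quadratic functionals
(\cite{br}), and $1/(2r-2)$ for smooth functionals in Gaussian white noise
(\cite{nem}). Our proof adapts the standard random-sign and moment-matching
priors (\cite{br,lns}) to a setting in which a learner for $h_0$ is also
supplied.

\section{Application to causal inference with a binary instrument}\label{iv}

Let $Z$ be a binary instrument, with potential treatments $D(0),D(1)$, potential
outcomes $Y(0),Y(1)$, and observed outcome $Y$. Write $f_0(X)=P(Z=1\mid X)$. Under
the independence, exclusion, relevance and monotonicity conditions of
\cite{abadie}, the complier effect studied in \cite{ren} satisfies
\[
\beta_0=E\big[\{Y(1)-Y(0)\}I\{D(1)>D(0)\}\big]
=E\Big[\frac{ZY}{f_0(X)}-\frac{(1-Z)Y}{1-f_0(X)}\Big].
\]
Assume that $|Y|\le1$ and that $\epsilon\le f_0\le1-\epsilon$ for a known
$\epsilon>0$. Let $\iota$ be a $C^\infty$ function on $\mathbb R$ with
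$\iota(t)=1/t$ for $t\ge\epsilon/2$. Take $\cB=[-3,3]$ and
\begin{gather*}
\psi=zy\,\iota(f)-(1-z)y\,\iota(1-f)-\beta,\qquad
\rho=(f-z)\big(\iota(f)^2,\ \iota(1-f)^2\big)^\top,\\
h_0=\big(E[ZY\mid X],\ E[(1-Z)Y\mid X]\big)^\top .
\end{gather*}
At the true parameters this score equals that of \cite{ren}. In the present
parametrization every nuisance function is an ordinary regression.

\begin{theorem}\label{ivthm}
Suppose that the learners for $f_0$ and $h_0$ are stable and have bias
$O(N^{-a})$ for some $a>1/4$. Apply Algorithm~\ref{alg}, with $r=4$, to their
$\lceil\log(N+1)\rceil$-fold averages. Then
\[
\sqrt n(\hat\beta_n-\beta_0)\to_dN\big(0,\ \PP\psi^*(\beta_0,f_0,h_0;W)^2\big).
\]
\end{theorem}

The variance is that of \cite[Theorem 4]{ren}, and it is the efficiency bound of
\cite{hahn} for the average effect of $Z$ on $Y$. Here the learners may
interpolate the data, and the fitted propensity scores may equal $0$ or $1$.
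Double cross-fitting alone would require a small bias for the \emph{inverse}
weights, which does not follow from a small bias for $f_0$.

\section{Conclusion}\label{concl}

For smooth orthogonal scores, the $n^{-1/4}$ condition is needed only in the box
norm. For stable learners it becomes a condition on the bias alone, and the
additional smoothness that this requires of the score is unavoidable. The
results are asymptotic, and we have not studied the finite-sample behavior of
Algorithm~\ref{alg}. We also leave open the boundary case $a=a^*(r)$, and whether
the box-norm rate alone suffices when $r=3$.

\appendix

\section{Notation and auxiliary lemmas}

For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the
entries, and $\langle u,v\rangle=\int u^\top v\,d\mu$. The $C^s$ norm controls
the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older
constants of those of order $k$. We write $a\lesssim b$ if $a\le Cb$ with $C$
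independent of the sample size and the level. For a bounded random function $U$,
let $\Gamma_U(x,x')=E[U(x)U(x')^\top]$. By Fubini's theorem,
\begin{equation}\label{HS}
\bn{U}^4=\iint|\Gamma_U(x,x')|^2\,d\mu(x)\,d\mu(x').
\end{equation}
For nonrandom $U$ we have $\bn{U}=\|U\|_2$.

\begin{lemma}\label{Lbox}
(a) Let $U$ and $V$ be independent, and let $M$ be a nonrandom matrix function
with $\|M(x)\|_{\rm op}\le1$. Then $E\langle U,MV\rangle^2\le\bn{U}^2\bn{V}^2$.

(b) With $b=EU$ and $\xi=U-b$,
\[
\max(\|b\|_2^2,\bn{\xi}^2)\le\bn{U}^2\le\|b\|_2^2+\bn{\xi}^2 .
\]
\end{lemma}

\begin{proof}
By independence,
\[
E\langle U,MV\rangle^2=\iint{\rm tr}\{\Gamma_U(x,x')^\top M(x)\Gamma_V(x,x')
M(x')^\top\}\,d\mu(x)\,d\mu(x').
\]
The Cauchy--Schwarz inequality and \eqref{HS} give (a). Since
$\Gamma_U(x,x')=b(x)b(x')^\top+\Gamma_\xi(x,x')$, we have
$\bn{U}^4=\|b\|_2^4+2E\langle b,\xi\rangle^2+\bn{\xi}^4$. Bounding the middle
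term by (a) gives (b).
\end{proof}

\begin{lemma}\label{Lpoly}
Let $g\in C^s$ with $s>1$. Then $g=\sum_\ell g_\ell$ uniformly, and $g_\ell$ has
total degree at most $pd_\ell$. There is $\kappa=\kappa(p)$ such that, for all
$j\ge0$ and $t,u\in\cC$,
\[
|\nabla^jg_\ell(t)|\lesssim\|g\|_{C^s}d_\ell^{-s}(\kappa d_\ell)^j,\qquad
|\nabla^j(T_ug_\ell)(t)|\lesssim\|g\|_{C^s}d_\ell^{1-s}(\kappa d_\ell)^j .
\]
The implied constants depend only on $p$ and $s$.
\end{lemma}

\begin{proof}
Substitute $t_i=2\cos\vartheta_i$. The operator $V_d$ has sup-norm at most $3^p$
and reproduces polynomials of degree at most $d/2$ in each variable. Jackson's
theorem (\cite{dl}) therefore gives
$\|g-V_dg\|_\infty\lesssim d^{-s}\|g\|_{C^s}$. Hence
$\|g_\ell\|_\infty\lesssim d_\ell^{-s}\|g\|_{C^s}$ on $[-2,2]^p$.

Let $q$ be a univariate polynomial of degree at most $d$ with $|q|\le1$ on
$[-2,2]$. Bernstein's growth inequality (\cite{dl}) states that
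$|q(z)|\le\exp\{d\,|{\rm Im}\arccos(z/2)|\}$ for $z\in\mathbb C$. There is an
absolute constant $c$ with $|{\rm Im}\arccos(z/2)|\le c|z-t|$ for all
$t\in[-1,1]$. Indeed, the left side vanishes on $[-1,1]$, is Lipschitz near this
interval, and grows logarithmically. For $j\ge1$, Cauchy's estimate on the circle
of radius $j/d$ about $t$ gives
\[
|q^{(j)}(t)|\le j!\,(d/j)^je^{cj}\le(e^cd)^j .
\]
Applying this in each variable proves the first bound. The second follows, after
enlarging $\kappa$, from
$\nabla^j(T_ug_\ell)=(1-j)\nabla^jg_\ell+\nabla^{j+1}g_\ell[u-t]$.
\end{proof}

\begin{lemma}\label{Lpolar}
Let $L=2pd^2$. Let $(q_x)$ be nonrandom polynomials of total degree at most $pd$
with $|\nabla^jq_x|\le A(\kappa d)^j$ on $\cC$ for all $j$. Let $U_1,\dots,U_L$ be
i.i.d.\ $\cC$-valued random functions with mean $m$, and put $\xi_i=U_i-m$ and
$\bar\xi=L^{-1}\sum_i\xi_i$. Define
\[
Z_1(x)=q_x^{[L]}(U_1(x),\dots,U_L(x))-q_x(m(x)),\qquad
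Z_2(x)=Z_1(x)-\nabla q_x(m(x))^\top\bar\xi(x).
\]
Both functions have mean zero, and
\[
EZ_1(x)^2\lesssim A^2,\qquad \bn{Z_1}\lesssim A\bn{\xi_1},\qquad
E\Big(\int Z_2\,d\mu\Big)^2\lesssim A^2\bn{\xi_1}^4 .
\]
\end{lemma}

\begin{proof}
Write $(L)_j=L!/(L-j)!$. We have
\[
q_x^{[L]}(U_1(x),\dots,U_L(x))=\sum_{I\subseteq\{1,\dots,L\}}
\frac{\nabla^{|I|}q_x(m(x))\,[(\xi_i(x))_{i\in I}]}{(L)_{|I|}},
\]
because the right side is symmetric, is affine in each argument, and reduces to
Taylor's formula on the diagonal. Thus $Z_k$ is the sum of the terms with
$|I|\ge k$. These terms have mean zero, and terms with different index sets are
uncorrelated, even at different points $x$ and $x'$.

Let $\Gamma=\Gamma_{\xi_1}(x,x')$, so that $|\Gamma|\le p$. For a set $I$ of size
$j$, the covariance of the numerators at $x$ and $x'$ is the inner product of
$\nabla^jq_x(m(x))$ with $\Gamma^{\otimes j}\nabla^jq_{x'}(m(x'))$. Only
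$j\le pd\le L/2$ occurs, and then $(L)_j\ge d^{2j}$. Hence, for $k=1,2$,
\[
|EZ_k(x)Z_k(x')|
\le\sum_{j=k}^{pd}\binom Lj\frac{A^2(\kappa d)^{2j}|\Gamma|^j}{(L)_j^2}
\le A^2\sum_{j\ge k}\frac{(\kappa^2|\Gamma|)^j}{j!}\lesssim A^2|\Gamma|^k .
\]
Taking $x=x'$ gives the first bound. The other two follow from \eqref{HS}.
\end{proof}

\begin{lemma}\label{Lpoint}
Let $s>1$, and let the learner for $f_0$ be consistent. There is a sequence
$\delta_N\to0$ such that every measurable, nonrandom family $(g_w)$ with
$\|g_w\|_{C^s}\le F(w)$ satisfies
\[
E|\Lambda_Xg_W-g_W(\hat f(X))|^2\le\delta_N^2 ,
\]
where $W$ is independent of the fits.
\end{lemma}

\begin{proof}
Let $e_\ell$ be the $\ell$th summand of $\Lambda_Xg_W$ minus
$(g_W)_\ell(f_0(X))$. Conditionally on $W$ and $\hat f$, Lemmas~\ref{Lpoly}
and~\ref{Lpolar} apply with $A\lesssim F(W)d_\ell^{1-s}$. They give
$(Ee_\ell^2)^{1/2}\lesssim d_\ell^{1-s}$, which is summable in $\ell$.

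For fixed $\ell$, the variable $e_\ell$ is a polynomial in $\hat f(X)$ and the
$\hat f_{\ell i}(X)$, with coefficients bounded by $C_\ell F(W)$. It vanishes
when all these arguments equal $f_0(X)$. The arguments are bounded and so is
$E[F^2\mid X]$. Therefore
\[
Ee_\ell^2\le C_\ell'\big(E\|\hat f_N-f_0\|_2^2
+E\|\hat f_{N_\ell}-f_0\|_2^2\big)\to0 .
\]
By dominated convergence, $\sum_{\ell\le J}(Ee_\ell^2)^{1/2}\to0$. The pieces
with $\ell>J$ contribute at most $CF(W)d_J^{-s}$. Finally,
$|g_W(\hat f(X))-g_W(f_0(X))|\lesssim F(W)|\hat f-f_0|(X)$. None of these bounds
depends on the family.
\end{proof}

\section{Proof of Theorem \ref{main}}

Fix the fold $k$. Write $\Delta=\hat f-f_0$, $\tilde\Delta=\tilde f-f_0$,
$\Delta_h=\hat h-h_0$, and $\psi_0=\psi^*(\beta_0,f_0,h_0;\cdot)$. All $o_p$ terms
below are uniform in $\beta\in\cB$.

\medskip\noindent\emph{Step 1: the uncorrected score.}
Let $g_x(t)=\bar\psi(\beta_0,t;x)+\hat h(x)^\top\bar\rho(\beta_0,t;x)$, and define
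\[
Q=\int\{g_x(\hat f(x))-g_x(f_0(x))-\nabla g_x(f_0(x))^\top\Delta(x)\}\,d\mu(x).
\]
Taylor's theorem gives
\begin{equation}\label{Qbound}
|Q|\le\tfrac12\PP\{H|\Delta|^2\}.
\end{equation}
Put $M(x)=\partial_f\bar\rho(\beta_0,f_0(x);x)$, which is bounded. By
Assumption~\ref{as}(b) and (c), we have $\int g_x(f_0)\,d\mu=0$ and
$\int\nabla g_x(f_0)^\top\Delta\,d\mu=\langle\Delta_h,M\Delta\rangle$. Hence
\[
\PP\psi^*(\beta_0,\hat f,\hat h;W)=\langle\Delta_h,M\Delta\rangle+Q .
\]
The inner product is $o_p(n^{-1/2})$. This follows from the Cauchy--Schwarz
inequality under (I), and from Lemma~\ref{Lbox}(a) under (II).

Both $\psi^*$ and $\partial_\beta\psi^*$ are Lipschitz in $(\beta,f,h)$ with
constant $CF(w)$. Consistency and Chebyshev's inequality, applied conditionally
on the fits, give
\[
(\PP_{n_k}-\PP)\{\psi^*(\beta_0,\hat f,\hat h;W)-\psi_0\}=o_p(n^{-1/2}).
\]
Consistency and the uniform law of large numbers give
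$\PP_{n_k}\partial_\beta\psi^*(\beta,\hat f,\hat h;W)=\Psi'(\beta)+o_p(1)$. Thus
\begin{equation}\label{plug}
\PP_{n_k}\psi^*(\beta,\hat f,\hat h;W)
=\Psi(\beta)+\PP_{n_k}\psi_0+Q+o_p(1)\,(|\beta-\beta_0|+n^{-1/2}).
\end{equation}
Steps 2--5 show that, under either condition,
\begin{equation}\label{goal}
\big[\PP_{n_k}c(\beta;W)\big]_{B_k}=-Q+o_p(1)\,(|\beta-\beta_0|+n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: condition (I).}
Both $\|\Delta\|_2^2$ and $\|\tilde\Delta\|_2^2$ are $o_p(n^{-1/2})$, and
$E[H\mid X]$ is bounded. By \eqref{Qbound} and the conditional Markov inequality,
$Q$ and $B_k$ are $o_p(n^{-1/2})$. This proves \eqref{goal}. In Steps 3--5 we
assume (II).

\medskip\noindent\emph{Step 3: the mean of the correction at $\beta_0$.}
We first check that $R_N=o(N^{-1/2})$. The terms $\tau_N^2$ and $d_J^{-r}$ have
this order by (II) and the choice of $J$. Since $N_J\to\infty$ and
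$N_\ell\asymp N/d_\ell^2$, we have
$b_{N_\ell}^2\le\tau_{N_\ell}^2=o(d_\ell N^{-1/2})$ uniformly in $\ell\le J$.
Therefore
\[
\sum_{\ell\le J}d_\ell^{1-r}\tau_{N_\ell}^2
=o(N^{-1/2})\sum_{\ell\le J}d_\ell^{2-r},\qquad
\sum_{\ell\le J}d_\ell^{2-r}b_{N_\ell}^2
=o(N^{-1/2})\sum_{\ell\le J}d_\ell^{3-r}.
\]
The first series is bounded because $r>2$, and the second is bounded if $r>3$. If
$r\le3$, then $a>1/4$ and $2-r+4a>0$, so
\[
\sum_{\ell\le J}d_\ell^{2-r}b_{N_\ell}^2
\lesssim N^{-2a}\sum_{\ell\le J}d_\ell^{2-r+4a}
\lesssim d_J^{-r}\,N^{-2a}(N^{1/2}\log N)^{(2+4a)/r}=o(d_J^{-r}).
\]
The last step uses $(1+2a)/r<2a$, which is the condition $a>1/(2r-2)$.

The functional $\Lambda_x$ is linear and bounded in the sup-norm, so it commutes
with expectation given $X=x$. Hence
$\PP c(\beta_0;W)=\int\{\Lambda_xg_x-g_x(\hat f(x))\}\,d\mu(x)$. The fit $\hat h$
is independent of the fits in $\Lambda_x$, and $\|g_x\|_{C^r}\lesssim1$.
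Proposition~\ref{lin}, applied conditionally on $\hat h$, gives
\begin{equation}\label{mean}
\PP c(\beta_0;W)=-Q+o_p(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 4: uniformity in $\beta$.}
The function $c(\beta;w)$ is a linear combination, with coefficients in $[-1,1]$,
of differences $\Lambda_xg-g(\hat f(x))$. Here $g$ runs over the coordinates of
$(\psi,\rho)(\beta,\cdot\,;w)$.

Let $G(\beta)=\PP c(\beta;W)$. Lemma~\ref{Lpoint}, applied to
$\partial_\beta^j(\bar\psi,\bar\rho)$, gives $\sup_\beta E|G^{(j)}(\beta)|\to0$
for $j=1,2$. Consequently,
\begin{equation}\label{deriv}
\sup_\cB|G'|\lesssim\int_\cB(|G'|+|G''|)\,d\beta=o_p(1).
\end{equation}

Next let $u$ be a coordinate of
$(\psi,\rho)(\beta,\cdot\,;w)-(\psi,\rho)(\beta',\cdot\,;w)$. By
Assumption~\ref{as}(a), $u$ and $\nabla u$ are bounded by
$CF(w)|\beta-\beta'|$, and $\nabla^2u$ is bounded by $CF(w)$. Since
$\min(y,z)\le y^{3/4}z^{1/4}$, it follows that
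$\|u\|_{C^{5/4}}\lesssim F(w)|\beta-\beta'|^{3/4}$.

Put $\mathbb G(\beta)=\sqrt n(\PP_{n_k}-\PP)c(\beta;W)$. Conditional independence
and Lemma~\ref{Lpoint} with $s=5/4$ give
\[
E\,\mathbb G(\beta)^2\lesssim\delta_N^2,\qquad
E\{\mathbb G(\beta)-\mathbb G(\beta')\}^2\lesssim\delta_N^2|\beta-\beta'|^{3/2}.
\]
The process has continuous paths. Chaining along the dyadic partitions of $\cB$
yields
\[
E\sup_\cB|\mathbb G|\lesssim\delta_N\sum_{j\ge0}2^{j/2}2^{-3j/4}\to0 .
\]
Together with \eqref{mean} and \eqref{deriv}, this proves
\begin{equation}\label{unclipped}
\PP_{n_k}c(\beta;W)=-Q+o_p(1)\,(|\beta-\beta_0|+n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 5: the truncation.}
Given the fits, $B_k$ has variance at most
$Cn^{-1}\|\Delta-\tilde\Delta\|_2^2=o_p(n^{-1})$. Its conditional mean satisfies
\[
\PP\{H|\Delta-\tilde\Delta|^2\}
\ge\PP\{H|\Delta|^2\}-2\big\langle\Delta,E[H\mid X]\tilde\Delta\big\rangle
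\ge2|Q|-O_p(\tau_N^2),
\]
by \eqref{Qbound} and Lemma~\ref{Lbox}(a). Hence $|Q|\le B_k+o_p(n^{-1/2})$, and
so $[-Q]_{B_k}=-Q+o_p(n^{-1/2})$. The map $z\mapsto[z]_{B_k}$ is $1$-Lipschitz,
so \eqref{unclipped} implies \eqref{goal}.

\medskip\noindent\emph{Step 6: solving the equation.}
Adding \eqref{plug} and \eqref{goal} gives
\[
\hat\Psi_k(\beta)=\Psi(\beta)+\PP_{n_k}\psi_0
+o_p(1)\,(|\beta-\beta_0|+n^{-1/2}).
\]
By Assumption~\ref{as}(c), $\Psi$ changes sign at $\beta_0$, and
$|\beta-\beta_0|\lesssim|\Psi(\beta)|$ on $\cB$. The function $\hat\Psi_k$ is
continuous, so $\hat\Psi_k(\hat\beta_k)=0$ with probability tending to one. The
display gives first $\hat\beta_k-\beta_0=O_p(n^{-1/2})$, and then
\[
-\Psi'(\beta_0)(\hat\beta_k-\beta_0)=\PP_{n_k}\psi_0+o_p(n^{-1/2}).
\]
Averaging over $k$ proves \eqref{expansion}. The Lipschitz bounds of Step 1 also
show that $\PP_{n_k}(\psi^*)^2$ and $\PP_{n_k}\partial_\beta\psi^*$, evaluated at
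$(\hat\beta_k,\hat f,\hat h)$, converge in probability to $\PP\psi_0^2$ and
$\Psi'(\beta_0)$. This gives consistency of the variance estimator. \qed

\section{Proofs of Propositions \ref{stab} and \ref{lin} and Corollary \ref{cor}}

\subsection{Proof of Proposition \ref{stab}}

Let $\xi$ be the noise and $\xi'$ an independent copy, so that
$|\xi'(x)|\le2\sqrt p$. Given $\xi'$, the variable $\langle\xi,\xi'\rangle$ has
mean zero. The Efron--Stein inequality (\cite{es}) gives
\[
E\langle\xi,\xi'\rangle^2
\le\frac12\sum_{i=1}^NE\langle\hat f_N-\hat f_N^{(i)},\xi'\rangle^2
\le2p\sum_{i=1}^NE\|\hat f_N-\hat f_N^{(i)}\|_1^2 ,
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{lin}}

Fix a level $\ell$ and abbreviate $d=d_\ell$, $L=L_\ell$, $b=b_{N_\ell}$ and
$\tau=\tau_{N_\ell}$. Let $\gamma_x=(g_x)_\ell$, $U_i=\hat f_{\ell i}$, $m=EU_1$,
$\xi_i=U_i-m$ and $\Delta=\hat f-f_0$. By Lemma~\ref{Lbox}(b),
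$\|m-f_0\|_2=b\le\tau$ and $\bn{\xi_1}\le\tau$.

Put $q_x=T_{f_0(x)}\gamma_x$. Then
$T_{\hat f(x)}\gamma_x=q_x+\Delta(x)^\top\nabla\gamma_x$. By Lemma~\ref{Lpoly},
the polynomial $q_x$ and the coordinates of $\nabla\gamma_x$ satisfy the
hypothesis of Lemma~\ref{Lpolar} with $A\lesssim d^{1-r}$. Subtract
$\gamma_x(f_0)+\nabla\gamma_x(f_0)^\top\Delta$ from the $\ell$th summand of
$\Lambda_xg_x$. With the argument $x$ suppressed, the difference is
\begin{equation}\label{four}
\{q_x(m)-\gamma_x(f_0)\}+\nabla q_x(m)^\top\bar\xi+Z_2+V^\top\Delta ,
\end{equation}
where $Z_2$ is defined from $q_x$ as in Lemma~\ref{Lpolar}, and
\[
V=(\nabla\gamma_x)^{[L]}(U_1,\dots,U_L)-\nabla\gamma_x(f_0).
\]
We bound the root mean square of the $\mu$-integral of each term in
\eqref{four}.

\begin{enumerate}
\item The first term is the error at $f_0$ of the tangent plane to $\gamma_x$ at
$m$. Since $|\nabla^2\gamma_x|\lesssim d^{2-r}$ on $\cC$, its integral is
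$O(d^{2-r}b^2)$.

\item The function $\nabla q_x(m)=\nabla^2\gamma_x(m)(f_0-m)$ is nonrandom and
has $L^2$ norm $O(d^{2-r}b)$. Independence of the $\xi_i$ and
Lemma~\ref{Lbox}(a) give the bound $O(d^{2-r}b\,\tau L^{-1/2})=O(d^{1-r}\tau^2)$.

\item Lemma~\ref{Lpolar} bounds the third term by $O(d^{1-r}\tau^2)$.

\item The mean of $V$ is $\nabla\gamma_x(m)-\nabla\gamma_x(f_0)$, with $L^2$ norm
$O(d^{2-r}b)$. By Lemma~\ref{Lpolar}, each coordinate of $V-EV$ has box norm
$O(d^{1-r}\tau)$. Moreover, $V$ is independent of $\Delta$. Lemma~\ref{Lbox},
applied to each coordinate, gives the bound
$O\{(d^{2-r}b+d^{1-r}\tau)\tau_N\}$.
\end{enumerate}

Level $\ell$ therefore contributes
$O(d^{2-r}b^2+d^{1-r}\tau^2+d^{2-r}\tau_N^2)$. We add the levels by Minkowski's
inequality, which requires no independence between them. Since
$\sum_\ell d_\ell^{2-r}<\infty$, the total is $O(R_N)$.

It remains to account for the pieces with $\ell>J$. By Lemma~\ref{Lpoly}, their
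sum is $O(d_J^{-r})$ on $\cC$, and its gradient is $O(d_J^{1-r})$. By
Lemma~\ref{Lbox}(a) they contribute $O(d_J^{-r}+d_J^{1-r}\tau_N)$. This is
$O(d_J^{-r}+\tau_N^2)$ because $d_J^{2-2r}\le d_J^{-r}$. \qed

\subsection{Proof of Corollary \ref{cor}}

Consider either learner, with bias $b_N$, and write $K=K_N$. Its $K$-fold average
has bias $b_{\lfloor N/K\rfloor}$ and pointwise variance $O(1/K)$. Averaging
divides the covariance kernel by $K$. By \eqref{HS}, the noise of the average has
box norm
\[
O\{K^{-1/2}(N/K)^{-1/4}\}=O\{(NK)^{-1/4}\}=o(N^{-1/4}).
\]
In (i), let $K\to\infty$ so slowly that $K\le\sqrt N$ and
$K^{1/4}\sup_{M\ge\sqrt N/2}M^{1/4}b_M\to0$ for both learners. Then
$b_{\lfloor N/K\rfloor}=o(N^{-1/4})$. In (ii), the new bias is $O(N^{-a'})$ for
every $a'\in(a^*(r),a)$. In both cases the averages are consistent, and
Lemma~\ref{Lbox}(b) shows that they satisfy condition (II). \qed

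\section{Proofs of Theorems \ref{lower} and \ref{ivthm}}

\subsection{Proof of Theorem \ref{lower}}

\emph{The class and the learner.} Fix $\alpha\in(a,a^*(r))$, so that
$\alpha<1/2$. Let $\mathcal P_0$ consist of the laws for which, for some
$m\ge1$, the function $f_0$ is constant on each of $m$ equal subintervals (cells)
of $[0,1]$ and $|f_0|\le m^{-\alpha}$.

A point at distance $u$ from the boundary of its cell has its nearest training
point in another cell with probability at most $(1-2u)^N$. The average of this
bound over the point is at most $m/N$. The nearest-neighbor fit therefore has
squared bias at most
\[
4m^{-2\alpha}\min(1,m/N)\le4N^{-2\alpha}.
\]
Let $\hat f_N$ be its $\lceil\log(N+1)\rceil$-fold average. By Example~\ref{nn},
Proposition~\ref{stab} and the proof of Corollary~\ref{cor}, this learner
satisfies (i) uniformly over $\mathcal P_0$.

In each case below, Assumption~\ref{as} holds with $\cB=[-1,1]$. We construct two
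priors on $\mathcal P$ whose mixtures of $n$-fold product laws have total
variation distance $o(1)$. The values of $\beta_0$ on their supports are
separated by at least $cn^{-1/2+2\eta}$, for some $c,\eta>0$. Part (ii) then
follows from the usual reduction to testing.

\medskip\noindent\emph{The case $r\ge3$.}
Here $\alpha<1/4$. Take $\phi(t)=t^2/2$ and $\mathcal P=\mathcal P_0$. Then
$h_0=f_0$, and we use the same learner for both. Choose $\gamma$ with
$2/(1+4\alpha)<\gamma<1/(4\alpha)$, and put $m=\lceil n^\gamma\rceil$ and
$\varepsilon=m^{-\alpha}$.

The first prior is concentrated at $f_0=0$. Under the second, $f_0$ equals
$\varepsilon\sigma_j$ on cell $j$, where the $\sigma_j$ are independent fair
signs. The separation is $\varepsilon^2/2\asymp n^{-2\alpha\gamma}$, and
$2\alpha\gamma<1/2$. One observation has likelihood ratio $1+yf_0(x)$ with
respect to the first law. With $\sigma'$ an independent copy of $\sigma$, the
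chi-square divergence satisfies
\[
1+\chi^2=E\Big(1+\frac{\varepsilon^2}{m}\sum_{j=1}^m\sigma_j\sigma_j'\Big)^n
\le\exp\Big(\frac{n^2\varepsilon^4}{2m}\Big)\to1 .
\]

\medskip\noindent\emph{The case $2<r<3$.}
Let $\zeta$ be a $C^\infty$ function supported in $(3/4,5/4)$ and equal to one
near $1$. Define
\[
\phi(t)=\sum_{j\ge1}(-1)^j2^{-jr}\zeta(2^jt).
\]
The summands have disjoint supports and uniformly bounded $C^r$ norms, so
$\phi\in C^r$. Also $\phi(2^{-j})=(-1)^j2^{-jr}$ and $\phi'(2^{-j})=0$. Let
$\mathcal P$ consist of the laws in $\mathcal P_0$ with $\phi'(f_0)\equiv0$. On
this class $h_0=0$, and we take $\hat h_N=0$.

Since $\alpha<1/(2r-2)$, we can choose $\gamma$ with
$1/(1+2\alpha)<\gamma<1/(2r\alpha)$. Put $m=\lceil n^\gamma\rceil$, and let
$\varepsilon$ be the power of $1/4$ in $(m^{-\alpha}/4,m^{-\alpha}]$. Then
$n\varepsilon^2/m\le n^{-\lambda}$, where $\lambda=\gamma(1+2\alpha)-1>0$. Fix an
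integer $K>2\gamma/\lambda$.

Let $t_i=2^{-i}$ and $\omega_i=\prod_{l\ne i}(t_i-t_l)^{-1}$, with $i$ and $l$
ranging over $0,\dots,K$. These divided-difference weights have signs $(-1)^i$
and satisfy $\sum_i\omega_it_i^l=0$ for $0\le l<K$. Place mass proportional to
$|\omega_i|$ at $\varepsilon t_i$, separately for even and for odd $i$. This
gives two probability measures $\pi_0$ and $\pi_1$ with equal moments of all
orders below $K$.

Under the two priors, the $m$ cell values of $f_0$ are drawn independently from
$\pi_0$ and from $\pi_1$, respectively. Then $\beta_0\ge2^{-Kr}\varepsilon^r$
under the first and $\beta_0\le-2^{-Kr}\varepsilon^r$ under the second. The
separation has order $n^{-r\alpha\gamma}$, and $r\alpha\gamma<1/2$.

Given the covariates, the responses in different cells are independent under both
mixtures. In a cell with $n_j$ observations and value $t$, their density relative
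to fair signs is
\[
\prod_i(1+ty_i)=\sum_It^{|I|}\prod_{i\in I}y_i .
\]
The products $\prod_{i\in I}y_i$ are orthonormal. The squared $L^2$ distance
between the two mixture densities in this cell is therefore at most
$\sum_{l\ge K}\binom{n_j}{l}\varepsilon^{2l}$. We have
$E\binom{n_j}{l}\le(n/m)^l/l!$. Summing over the cells and using Jensen's
inequality, the total variation distance is at most
\[
m\Big\{\sum_{l\ge K}\frac{(n\varepsilon^2/m)^l}{l!}\Big\}^{1/2}
\lesssim n^{\gamma-\lambda K/2}\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{ivthm}}

The score and its derivatives of every order are bounded uniformly in $w$. Hence
Assumption~\ref{as}(a) holds and the score is $4$-smooth. Since
$E[Z\mid X]=f_0$, we have $E[\rho(\beta_0,f_0;W)\mid X]=0$. Writing
$h_0=(h_{01},h_{02})^\top$, we also have
\[
E[\partial_f\psi^*(\beta_0,f_0,h_0;W)\mid X]
=-\frac{h_{01}}{f_0^2}-\frac{h_{02}}{(1-f_0)^2}
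+\frac{h_{01}}{f_0^2}+\frac{h_{02}}{(1-f_0)^2}=0 .
\]
This verifies Assumption~\ref{as}(b). Finally $\Psi(\beta)=\beta_0-\beta$, which
gives Assumption~\ref{as}(c). The result follows from Corollary~\ref{cor}(ii).
\qed

\end{document}
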